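# Sharp Data Requirements for Identifying Exponentially Stable Analytic Systems within a Prescribed Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous analytic system in $\mathbb R^d$, $d\ge2$, with an exponentially stable equilibrium is observed along $m$ trajectories of length $T\ge1$, with measurement error at most $\eta$. Its solutions from a compact part of the domain of attraction are to be reproduced within $\Delta=e^{-N}$ for all time. The prior knowledge consists of the equilibrium and a bound on the vector field in a complex neighborhood attracted to it. For every such system, resonant or not, the data needed by the best experiment are characterized through the Chebyshev numbers of the Carleman matrices, up to system-dependent constant factors in $m$, $N$ and $\log(1/\eta)$. With unlimited precision, order $N^{d-q}$ trajectories are necessary and sufficient, where $q$ is an explicit integer. With that many trajectories, and under a weak Diophantine condition, the threshold for $\log(1/\eta)$ is of order $N\tau\log(e+\tau/T)$, where $\tau=1+N^{d-1}/m$. It is attained by releasing the system at random and waiting before recording. Recording immediately changes the threshold to $N\tau(1+\tau/T)^{\kappa}$, where $\kappa$ is set by the smallest damping ratio.

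## I. Introduction

An identified model is most useful when its error can be fixed before the experiment is run. Abudia, Rosenfeld and Kamalapurkar [1] pose this problem for analytic systems observed in a domain of attraction. Their algorithm fits a truncated Carleman lifting [2] and either returns a model that meets the prescribed bound or reports failure. The guarantee covers a short time interval and assumes a bound on an inverse Gram matrix. Estimation of that bound and the effect of finite precision are left open. In particular, a failure does not reveal whether the method or the data are at fault.

For a known vector field, the Carleman truncation error is bounded in [3], [4]. For an unknown field in the span of a finite dictionary, [5] gives a zero-one law for exact identifiability, without controlling the smallest singular value, and [6] gives finite-sample bounds under random inputs. Minimax rates under finite smoothness are studied in [7], [8]. For general analytic fields, [9] characterizes uniqueness from exact trajectories, treats the linear planar spiral and the obstruction caused by first integrals, and proves stability results under mixing assumptions.

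The closest quantitative results come from complex analysis. Coman and Poletsky [10] and Kadyrov and Lawrence [11] determine how small a polynomial can be on one orbit of a diagonal linear system with rationally independent, Diophantine, real exponents. The precision lost in one-variable analytic continuation is quantified in [12]. These results do not describe how the number, length and precision of trajectories can be exchanged for one another.

This paper determines that exchange, with lower bounds that apply to every identification method. Theorem 1 treats the best experiment for every exponentially stable analytic system, with the prior knowledge described in Section II. Resonances, Jordan blocks and arbitrarily small divisors are allowed. Theorem 2 makes the answer explicit. Theorem 3 treats the experiment used in [1], in which random initial states are recorded from time zero. The explicit precision thresholds are shown to be sharp when there are enough trajectories and the eigenvalues satisfy a weak Diophantine condition.

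Section II formulates the problem, and Section III introduces the Chebyshev numbers. Sections IV and V contain the theorems. Section VI describes the resulting algorithm, Section VII discusses examples, and Section VIII concludes.

## II. Problem Statement

Consider an unknown system
$$\dot x=f(x),\qquad x\in\mathbb R^d,\quad d\ge2,\tag{1}$$
with flow $\phi_t$. The flow of another field $g$ is denoted by $\phi^g_t$.

**Assumption 1.** The field $f$ is real analytic, $f(0)=0$, and $Df(0)$ has eigenvalues $-\lambda_1,\dots,-\lambda_d$ with $a:=\min_j\operatorname{Re}\lambda_j>0$.

**Assumption 2.** The set $K\subset\mathbb R^d$ is a compact, forward invariant neighborhood of $0$. The set $\Omega\supset K$ is a bounded, connected, open subset of $\mathbb C^d$, invariant under conjugation. The field $f$ extends holomorphically to an open set in which all solutions starting in $\overline\Omega$ remain and converge to $0$. Finally, $\sup_\Omega|f|<B$.

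Under Assumption 1, every compact subset of the domain of attraction lies in such a $K$, and a thin complex neighborhood of $K$ serves as $\Omega$.

The prior knowledge is that $f$ belongs to the convex class $\mathcal F$ of holomorphic fields $g$ on $\Omega$ that are real at real points and satisfy $g(0)=0$ and $|g|\le B$. The error of a model is
$$\operatorname{dist}(f,g)=\sup_{x\in K,\ t\ge0}|\phi_t(x)-\phi_t^g(x)|,$$
taken to be infinite if a solution of $g$ leaves $\Omega$.

A *design* is a list $x_1,\dots,x_m\in K$. The data are measurable curves $\tilde\gamma_i$ within distance $\eta$ of $\gamma_i(t)=\phi_t(x_i)$ for $0\le t\le T$, where $T\in[1,\infty]$. Let $\xi_1,\dots,\xi_m$ be independent samples from a fixed bounded density supported in $K$. The *random design with delay $t_0$* is $x_i=\phi_{t_0}(\xi_i)$. It is realized by waiting for time $t_0$ before recording.

Cauchy's estimate gives a constant $B_1$ such that $|g(x)-g(x')|\le B_1|x-x'|$ for $g\in\mathcal F$, $x\in K$ and $x'$ near $x$. For small $\eta$, let $\mathcal C$ be the set of $g\in\mathcal F$ satisfying
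$$\Big|\tilde\gamma_i(t')-\tilde\gamma_i(t)-\int_t^{t'}g(\tilde\gamma_i(s))\,ds\Big|\le(2+B_1)\eta\tag{2}$$
for all $i$ and $0\le t\le t'\le\min(t+1,T)$. This set is convex and contains $f$. It is a set membership version [13] of the integral equations in [1].

Two outcomes are distinguished.

1. A design *certifies* $\Delta$ if, for all admissible measurement errors, every $g\in\mathcal C$ satisfies $\operatorname{dist}(f,g)\le\Delta$.
2. A design is *ambiguous at level* $\Delta$ if some $g\in\mathcal F$ with $Dg(0)=Df(0)$ satisfies $|\phi^g_t(x_i)-\gamma_i(t)|\le\eta$ for all $i$ and $t\le T$, while $2\Delta<\operatorname{dist}(f,g)<\infty$.

In the second case, the exact record of $f$ is an admissible record of $g$, so no method can guarantee $\Delta$. If every design is ambiguous, this also holds for deterministic adaptive experiments, as is seen by answering each query with the exact trajectory of $f$.

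The next assumption is used only where it is mentioned.

**Assumption 3.** There is $b>0$ such that $|k\cdot\lambda|\ge e^{-b|k|}$ whenever $k\in\mathbb Z^d$ and $k\cdot\lambda\ne0$.

It permits exact resonances. It holds for almost every Jacobian and, by Liouville's inequality, for every Jacobian with algebraic entries.

Throughout,
$$N=\log(1/\Delta),\qquad L=\log(1/\eta),\qquad \tau=1+N^{d-1}/m.$$
A number $\delta\in(0,1)$ is fixed. Positive constants $c,C$ may change from line to line and depend only on $f,K,\Omega,B,\delta$ and the sampling density. The numbers $n$ and $N$ are always assumed to exceed such a constant. The symbol $\asymp$ denotes equality up to such factors.

## III. Carleman Lifting and Chebyshev Numbers

Let $l_n(x)$ list the monomials of degrees $1,\dots,n$. The Carleman matrix $A_n$ is defined by $Dl_n(x)f(x)=A_nl_n(x)+O(|x|^{n+1})$. Its *Chebyshev numbers* (cf. [14]) are
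$$\chi(n,r)=\min\{\|P(A_n)\|:\ P\in\mathbb C[z]\text{ monic of degree }r\},$$
where the norm is the spectral norm. Set
$$S=\min\Big(T,1+\frac rn\Big),\qquad \Psi(n,r,T)=n+r+\log^+\frac{r^r}{S^r\chi(n,r)},\tag{3}$$
with $\Psi=\infty$ if $\chi=0$, and $\Psi=n$ if $r=0$. Note that $nS\le\Psi$.

Let $q_0$ be the dimension over $\mathbb Q$ of the span of the $\lambda_j$. Define $q=q_0$ if every $A_n$ is diagonalizable, and $q=q_0+1$ otherwise. Finally, let
$$\psi=\max_j|\arg\lambda_j|,\qquad \kappa=\frac{\pi}{\pi-2\psi}.$$
The number $\cos\psi$ is the smallest damping ratio.

### A. Normal form

Two classical results are used.

*Propagation of smallness* ([15], combined with the two-constants theorem). Let $U\subset\mathbb C^k$ be open and connected, let $U_1\subset U\cap\mathbb R^k$ and $U_2\subset U$ be compact, and let $\upsilon>0$. There are $C,\vartheta>0$ such that
$$\sup_{U_2}|H|\le C\big(\sup_E|H|\big)^{\vartheta}\tag{4}$$
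whenever $H$ is holomorphic on $U$, $|H|\le1$, and $E\subset U_1$ has measure at least $\upsilon$.

*The Poincaré–Dulac theorem* [16, §5]. Under Assumption 1, a local biholomorphism $y=\Phi(x)$ fixing $0$ transforms (1) into $\dot y_j=-\lambda_jy_j+f_j^{\rm res}(y)$. Here $f^{\rm res}_j$ is a combination of monomials $y^\alpha$ with $\alpha\cdot\lambda=\lambda_j$, and $Df^{\rm res}(0)$ is nilpotent.

Let $\mathcal L$ be differentiation along the normal form, and let $\mathcal N=f^{\rm res}\cdot\nabla$. The monomials with $\alpha\cdot\lambda=\mu$ span a finite-dimensional space on which $\mathcal N$ is nilpotent and $\mathcal L=-\mu+\mathcal N$. The flow of the normal form is therefore
$$\varphi_t(y)_j=e^{-\lambda_jt}\pi_j(t,y),\qquad t\in\mathbb C,\tag{5}$$
with polynomials $\pi_j$. By Assumption 2, the formula $\Phi=\varphi_{-t}\circ\Phi\circ\phi_t$, with $t$ large, extends $\Phi$ to an injective holomorphic conjugacy near $\overline\Omega$.

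Introduce the weights $\omega_j=\operatorname{Re}\lambda_j/a\ge1$, their maximum $\bar\omega$, and the polydiscs $\mathbb D(s)=\{y:|y_j|\le s^{\omega_j}\}$. Fix $\rho<1<R$ with $\mathbb D(\rho)\subset\Phi(\Omega)\subset\mathbb D(R)$. Let
$$\mathcal P_n=\operatorname{span}_{\mathbb C}\{y^\alpha:0<\omega\cdot\alpha\le n\},$$
with the Euclidean norm of the coefficients. Then $\dim\mathcal P_n\asymp n^d$. The operator $\mathcal L$ preserves the weighted degree $\omega\cdot\alpha$ and is a finite combination of operators $y^\beta\partial_j$. Hence
$$\|\mathcal L|_{\mathcal P_n}\|\le Cn,\qquad |p(\varphi_ty)|\le e^{Cn(1+|t|)}\|p\|\quad(p\in\mathcal P_n,\ y\in\mathbb D(R)).\tag{6}$$

The matrix $A_n^{\mathsf T}$ represents $f\cdot\nabla$ on $n$-jets vanishing at $0$. By Cauchy's estimate, composition with $\Phi$ or $\Phi^{-1}$ has norm at most $e^{Cn}$ on these jets. In the $y$ coordinates, $\mathcal P_n$ is an invariant subspace of the jet space, and the jet space is a quotient of $\mathcal P_{\bar\omega n}$. Thus, for every polynomial $P$,
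$$e^{-Cn}\|P(\mathcal L)|_{\mathcal P_n}\|\le\|P(A_n)\|\le e^{Cn}\|P(\mathcal L)|_{\mathcal P_{\bar\omega n}}\|.\tag{7}$$
In particular, $q=q_0$ exactly when $\mathcal N=0$. Since $\mathcal N\neq0$ forces a rational relation among the $\lambda_j$, one always has $q\le d$.

Let $u_j$ be the last nonzero term of $y_j,\mathcal Ny_j,\mathcal N^2y_j,\dots$, scaled so that the moduli of its coefficients sum to one. Then $\mathcal Lu_j=-\lambda_ju_j$. If $\mathcal N\ne0$, then for some index $*$ the preceding term, suitably scaled, is a polynomial $v$ with $\mathcal Lv=-\lambda_*v+u_*$.

Call $y\in\mathbb D(R)$ *regular* if $\min_j|u_j(y)|\ge b_0$. The constant $b_0>0$ is fixed so that $\Phi(\xi_1)$ is regular with probability at least $1-\delta^2/8$.

**Lemma 1.** *Let $y$ be regular, $\alpha\ne0$ and $0\le j\le k$, with $k=0$ if $\mathcal N=0$. There is $p\in\mathcal P_{\omega\cdot\alpha+k\bar\omega}$ such that $\|p\|\le e^{C(|\alpha|+k)}$ and*
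$$p(\varphi_ty)=t^je^{-(\alpha\cdot\lambda+k\lambda_*)t}.$$

*Proof.* Along the orbit of $y$, the polynomial $u_i/u_i(y)$ equals $e^{-\lambda_it}$. The polynomial $(u_*(y)v-v(y)u_*)/u_*(y)^2$ equals $te^{-\lambda_*t}$. Take products, and use that the sum of the moduli of the coefficients is submultiplicative. ∎

### B. Size of the Chebyshev numbers

**Lemma 2.** *If $r\ge Cn^q$, then $\chi(n,r)=0$. If $r\le cn^q$, then $\chi(n,r)>0$. If $r\le cn$, or if $r\le cn^q$ and Assumption 3 holds, then*
$$\chi(n,r)\ge n^re^{-C(n+r)}.\tag{8}$$

*Proof.* On $\mathcal P_{\bar\omega n}$, the operator $\mathcal L$ has at most $Cn^{q_0}$ distinct eigenvalues. By (5), its Jordan blocks have size at most $Cn$, and size one if $\mathcal N=0$. The first claim follows from (7).

The rest adapts the product estimate of [10], [11] to multiple nodes. Order the eigenvalues so that $\lambda_1,\dots,\lambda_{q_0}$ are rationally independent. Let $n'=\lfloor n/((d+1)\bar\omega)\rfloor$, and suppose $r<(n')^q$. Select $s$ complete lines in the first coordinate direction from $\{1,\dots,n'\}^{q_0}\times\{0\}^{d-q_0}$, and select $0\le k<n'$, with $k=0$ if $\mathcal N=0$. Consecutive possible values of $r'=n's(k+1)$ differ by a factor of at most two. The smallest value exceeding $r$ thus satisfies $r'\le\max(n',2r)$.

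The selected indices give distinct nodes $z_\alpha=-(\alpha\cdot\lambda+k\lambda_*)$. Put $\Pi(z)=\prod_\alpha(z-z_\alpha)$. For $P$ monic of degree $r$, put $P_1=z^{r'-1-r}P$. Then
$$1=\sum_\alpha\operatorname{Res}_{z_\alpha}\frac{P_1}{\Pi^{k+1}}.\tag{9}$$
Apply $P_1(d/dt)$ at $t=0$ to the functions in Lemma 1. By (6) and (7),
$$|P_1^{(j)}(z_\alpha)|\le e^{Cn}(Cn)^{r'-1-r}\|P(A_n)\|,\qquad j\le k.\tag{10}$$
The residues depend only on these derivatives, so $P(A_n)\ne0$.

If Assumption 3 holds, or if $r<n'$ so that $s=1$, the nodes are $e^{-Cn}$-separated. Surround each by a circle of radius $e^{-C'n}$, less than half the separation. From any point, the $(j+1)$-th nearest node of a given line is at distance at least $j|\lambda_1|/2$. On the circles, each line therefore contributes to $|\Pi|$ a factor of at least
$$e^{-C'n}(|\lambda_1|/2)^{n'-1}(n'-1)!\ge n^{n'}e^{-Cn'}.$$
Hence $|\Pi|^{k+1}\ge n^{r'}e^{-Cr'}$ there. In each residue of (9), replace $P_1$ by its Taylor polynomial of degree $k$ and apply (10). This gives (8). ∎

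By (6) and (7), $\chi(n,r)\le e^{Cn}(Cn)^r$ for every system. Consequently,
$$\Psi(n,r,T)\ge c\,(n+r)\log\Big(e+\frac r{nT}\Big),\tag{11}$$
and the reverse inequality holds, with another constant, whenever (8) does.

## IV. Error Analysis for the Best Experiment

In the following theorem, $r$ plays the role of the number of Maclaurin coefficients extracted from each trajectory, and $\Psi$ is the precision needed to extract them.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$ such that the following holds for all large integers $n$, all integers $r\ge0$ and $m\ge1$, and all $T\in[1,\infty]$.*

*(a) If $mr\ge Cn^d$ and $C\Psi(n,r,T)\le L<\infty$, then with probability at least $1-\delta^m$ the random design with delay $c_0L/n$ certifies $e^{-cn}$. Here $c_0$ is an absolute constant.*

*(b) If $mr\le cn^d$ and $L\le c\Psi(n,r,T)$, then every design is ambiguous at level $e^{-Cn}$. When $\Psi=\infty$, this includes exact data.*

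The proof begins by relating errors in the field to errors in the flow.

**Lemma 3.** *There are a compact real neighborhood $K'\subset\Omega$ of $K$ and $\epsilon_0>0$ such that the following holds for $g\in\mathcal F$.*

*(i) If $\|g-f\|_{C^1(K')}\le\epsilon_0$, then for $x\in K$ and $T\le\infty$,*
$$\sup_{t\le T}|\phi_t^gx-\phi_tx|\le C\sup_{t\le T}|(g-f)(\phi_tx)|.$$

*(ii) $\operatorname{dist}(f,g)\ge c\sup_K|g-f|^2$.*

*(iii) If $g\in\mathcal C$, then $|(g-f)(\gamma_i(t))|\le C\sqrt\eta$ for all $i$ and $t\le T$.*

*Proof.* Exponential stability and compactness give $\|D\phi_t(x)\|\le Ce^{-ct}$ on $K$. The difference $z=\phi^g_tx-\phi_tx$ satisfies
$$\dot z=Df(\phi_tx)z+(g-f)(\phi_tx)+O\big((\epsilon_0+|z|)|z|\big).$$
Variation of constants and a continuity argument absorb the last term, which proves (i). For (ii), use $z(t)=t(g-f)(x)+O(t^2)$ with $t=c|(g-f)(x)|$. For (iii), the function $(g-f)\circ\gamma_i$ is uniformly Lipschitz, and by (2) its integrals over intervals of length $\sqrt\eta$ are $O(\eta)$. ∎

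### A. Sufficiency

In this subsection, $r\ge1$, $\Psi=\Psi(n,r,T)<\infty$ and $y_i=\Phi(\xi_i)$.

**Lemma 4.** *There is $n_1\le Cn$ such that every regular $y$ admits an $r$-dimensional subspace $W\subset\mathcal P_{n_1}$ with*
$$\max_{|t|\le S}|w(\varphi_ty)|\ge e^{-C\Psi}\|w\|,\qquad w\in W,$$
*where the maximum is over complex $t$.*

*Proof.* Take $k=\lceil Cn\rceil$ if $\mathcal N\neq0$, and $k=0$ otherwise. Let $p\in\mathcal P_{\bar\omega n}$ have unit norm, and let $y'$ lie on the unit torus. By (5) and Lemma 1,
$$e^{-k\lambda_*t}p(\varphi_ty')=w(\varphi_ty)$$
for some $w\in\mathcal P_{n_1}$ with $\|w\|\le e^{Cn}$. Let $Y=(\mathcal L-k\lambda_*)/n$, acting on $\mathcal P_{\bar\omega n}$. Apply $P(n^{-1}d/dt)$ at $t=0$, and then Parseval's identity in $y'$. For every polynomial $P$, this gives
$$\|P(Y)\|\le e^{Cn}\sup\{|(P(\mathcal L/n)w)(y)|:\ w\in\mathcal P_{n_1},\ \|w\|\le1\}.\tag{12}$$

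Let $P=c_*\prod(z-\zeta_i)$ have degree less than $r$ and a coefficient vector of unit norm. Fix a constant $b_1\ge\max(1,\|Y\|)$, and call a root *large* if $|\zeta_i|>2b_1$. Then
$$1\le|c_*|\prod(1+|\zeta_i|)\le(3b_1)^r|c_*|\prod_{\rm large}|\zeta_i|.$$
Let $P_0$ be the monic polynomial of degree $r$ whose roots are the other roots of $P$, padded with zeros. Since $\|(Y-\zeta_i)^{-1}\|\le2/|\zeta_i|$ for large roots, $\|P_0(Y)\|\le C^r\|P(Y)\|$. By (7), $\|P_0(Y)\|\ge e^{-Cn}n^{-r}\chi(n,r)$.

Together with (12), this shows that all $r$ singular values of the map
$$w\mapsto\big(n^{-j}\mathcal L^jw(y)\big)_{0\le j<r}$$
are at least $e^{-C(n+r)}n^{-r}\chi(n,r)$. Let $W$ be the orthogonal complement of its kernel. Since $nS\le n+r$, Cauchy's estimate gives
$$n^{-j}|\mathcal L^jw(y)|\le e^n\Big(\frac r{nS}\Big)^r\max_{|t|\le S}|w(\varphi_ty)|,\qquad j<r.$$
The claim follows from (3). ∎

The next result shows that the contributions of independent trajectories add up. It takes the place of the Gram matrix bound assumed in [1]. Its proof combines a determinant potential, familiar from linear bandits [17], with the fact that all multiples of a poorly observed polynomial are poorly observed.

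**Proposition 1.** *There is a constant $C_1\ge1$ such that, if $mr\ge Cn^d$, then with probability at least $1-\delta^m$,*
$$\|p\|\le e^{C_1\Psi}\max_{i\le m}\max_{|t|\le2S}|p(\varphi_ty_i)|\qquad\text{for all }p\in\mathcal P_n.\tag{13}$$

*Proof.* A unit $p\in\mathcal P_n$ is bounded by $e^{Cn}$ on $\Phi(\Omega)$ and reaches modulus $\rho^n$ on $\mathbb D(\rho)$. Applying (4) to a sublevel set of $|p\circ\Phi|$ shows that $|p(y_i)|\ge e^{-C'n}$ with probability at least $1-\delta^2/8$, where $C'$ does not depend on $p$.

Put $\varepsilon=e^{-C_1\Psi}$ and reveal the points in order. Before step $i$, choose, if possible, a unit $p\in\mathcal P_n$ with
$$|p(\varphi_ty_j)|<\varepsilon\qquad(j<i,\ |t|\le2S).$$
To make the choice measurable, take the first such $p$ in a fixed dense sequence. If there is none, (13) holds and the process stops. Call the step a *success* if $y_i$ is regular and $|p(y_i)|\ge e^{-C'n}$. Each step fails with conditional probability at most $\delta^2/4$.

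Let $D=\dim\mathcal P_{n+n_1}\le Cn^d$. On this space, let $G_i(w)$ be the mean of $|w(\varphi_ty_i)|^2$ over $|t|=2S$. Let $G$ be the Hermitian form $\varepsilon^2\|\cdot\|^2$ plus the forms $G_j$ of the earlier successes. Consider only the first $\lfloor3D/r\rfloor+1$ successes. By (6), for large $C_1$,
$$\varepsilon^2\|\cdot\|^2\le G\le\varepsilon^{-1}\|\cdot\|^2\tag{14}$$
before and after each of them.

At a success, take $W$ from Lemma 4 and a unit $w\in W$. Both $p(\varphi_ty_i)$ and $w(\varphi_ty_i)$ are bounded by $e^{C\Psi}$ on $|t|\le2S$, and both reach modulus $e^{-C\Psi}$ in $|t|\le S$. At points of the smaller disc, the Poisson kernel of the larger one is at least $1/3$. By subharmonicity, the logarithm of each modulus has mean at least $-C\Psi$ on $|t|=2S$. Jensen's inequality gives $G_i(pw)\ge e^{-C\Psi}$.

On the other hand, the choice of $p$ gives $G(pw)\le\varepsilon^2e^{C\Psi}$. For large $C_1$, therefore, $G_i\ge\varepsilon^{-1}G$ on the $r$-dimensional space $pW$. The min-max principle yields
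$$\det(G+G_i)\ge\varepsilon^{-r}\det G.$$
By (14), there are at most $3D/r$ successes.

If $mr\ge6D$ and (13) is false, at least $m/2$ steps must fail. This has probability at most $2^m(\delta^2/4)^{m/2}=\delta^m$. ∎

The difference $g-f$ is not a polynomial, and the factor $e^{C_1\Psi}$ could amplify its tail. The delay suppresses that tail. Below, $h$ denotes any component of $(g-f)\circ\Phi^{-1}$.

**Lemma 5.** *Suppose (13) holds and $t_0\ge C_2\Psi/n$, with $C_2$ a large constant. Then $\varphi_{t_0+t}y_i\in\mathbb D(\rho e^{-at_0/2})$ for $|t|\le4S$. If, for some $g\in\mathcal F$, every component $h$ satisfies*
$$|h(\varphi_{t_0+t}y_i)|\le e^{-nt_0}\qquad(i\le m,\ |t|\le2S),\tag{15}$$
*then $\operatorname{dist}(f,g)\le e^{-cn}$, and $|g-f|\le e^{-cn}$ on a fixed complex neighborhood of $K'$.*

*Proof.* The first claim follows from (5), since $t_0\ge C_2S$.

Let $p$ be the part of the Maclaurin series of $h$ that lies in $\mathcal P_n$. Since $|h_\alpha|\le2B\rho^{-\omega\cdot\alpha}$, the remainder is at most $Ce^{-ant_0/4}$ at the points in (15). Apply (13) to $p\circ\varphi_{t_0}=e^{t_0\mathcal L}p$. For large $C_2$, this gives $\|e^{t_0\mathcal L}p\|\le e^{-cnt_0}$.

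The projection onto $\mathcal P_{c'n}$ commutes with $\mathcal L$, and $e^{-t_0\mathcal L}$ has norm at most $e^{Cc'nt_0}$ on that space. For small $c'$, the part of $h$ in $\mathcal P_{c'n}$ thus has norm at most $e^{-cnt_0/2}$. On $\mathbb D(\rho/2)$, the rest of $h$ is exponentially small in $n$. Now apply (4), Cauchy's estimate and Lemma 3(i). ∎

*Proof of Theorem 1(a).* Suppose (13) holds, and let $g\in\mathcal C$. If $L\ge C\Psi$ with $C$ large, then $t_0=c_0L/n\ge C_2\Psi/n$. The function $h(\varphi_{t_0+t}y_i)$ is then holomorphic and bounded by $2B$ on $|t|\le4S$. By Lemma 3(iii), it is $O(e^{-L/2})$ on $[0,S]$. Apply (4) in the variable $t/S$. This bounds the function by $Ce^{-c_1L}$ on $|t|\le2S$, where $c_1$ is absolute. With $c_0=c_1/2$, condition (15) holds, and Lemma 5 completes the proof. ∎

### B. Necessity

For an arbitrary design, write $y_i=\Phi(x_i)$.

**Lemma 6.** *Let $H$ be holomorphic near $\mathbb D(R)$, with*
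$$\max_{\mathbb D(R)}|H|=1,\qquad \max_{\mathbb D(\rho)}|H|\ge(\rho/R)^{4n}.\tag{16}$$
*Suppose that, for some $\Gamma\in[0,\infty]$, $|H(\varphi_ty_i)|\le e^{-\Gamma}$ for all $i$ and $0\le t\le\min(T,\Gamma/n)$. If $L\le c(n+\Gamma)$, then the design is ambiguous at level $e^{-Cn}$.*

*Proof.* Let $\tilde H=e^{-n}(u_1/\max_{\mathbb D(R)}|u_1|)^nH$. Along the trajectories, $|\tilde H|\le e^{-n-ant}|H|$. Hence $|\tilde H|\le e^{-n-\min(1,a)\Gamma}$ on the whole record.

Fix a closed ball in $K$ on which $u_1\circ\Phi$ does not vanish. By (4) and (16), it contains a point $x^*$ with $|\tilde H(\Phi(x^*))|\ge e^{-Cn}$. Multiply $\tilde H$ by a unimodular constant to make this value positive, and set
$$g(x)=f(x)+\tfrac12\Big(\tilde H(\Phi(x))+\overline{\tilde H(\Phi(\bar x))}\Big)e_1.$$
Then $|g-f|\le e^{-n}$ on $\Omega$, and $g-f$ vanishes to order at least $n$ at $0$. Thus $g\in\mathcal F$ and $Dg(0)=Df(0)$. Lemma 3(i) shows that the records differ by at most $\eta$ and that $\operatorname{dist}(f,g)$ is finite. Lemma 3(ii) bounds this distance from below. ∎

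*Proof of Theorem 1(b).* If $r=0$, use Lemma 6 with $H=1$ and $\Gamma=0$.

Otherwise, $mr<\dim\mathcal P_n$. There is therefore a nonzero $H\in\mathcal P_n$ such that each $F_i(t)=H(\varphi_ty_i)$ vanishes to order at least $r$ at $0$. Normalize it by $\max_{\mathbb D(R)}|H|=1$. The function $\log\max_{\mathbb D(s)}|H|$ is convex in $\log s$ with slope at most $n$, so (16) holds.

By (7), some monic $P$ of degree $r$ satisfies $\|P(\mathcal L)|_{\mathcal P_n}\|\le e^{Cn}\chi(n,r)$. Replacing a root of modulus greater than $2\|\mathcal L|_{\mathcal P_n}\|$ by $0$ does not increase this norm. All roots may thus be taken to be $O(n)$. Solve $P(d/dt)F_i=(P(\mathcal L)H)(\varphi_ty_i)$ with zero initial data, by $r$ convolutions with exponentials. The result is
$$|F_i(t)|\le e^{Cn(1+t)}\chi(n,r)\,t^r/r!,\qquad t\ge0.\tag{17}$$
If $\chi=0$, take $\Gamma=\infty$.

Suppose $\chi>0$. For $t\le T$, one has $t^r/r!\le e^{r+nt}(S/r)^r$. This follows from $r!\ge(r/e)^r$ if $S=T$, and from $(nt)^r/r!\le e^{nt}$ if $S=1+r/n$. If $\Psi\ge C_3(n+r)$ with $C_3$ large, (17) therefore gives
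$$|F_i(t)|\le e^{C(n+r+nt)-\Psi},$$
and $\Gamma=c\Psi$ is admissible.

If $\Psi<C_3(n+r)$, Taylor's theorem and (6) give $|F_i(t)|\le e^{Cn}(Cnt/r)^r$. Take $\Gamma=cr$ when $r/n$ exceeds a large constant, and $\Gamma=0$ otherwise. In every case $n+\Gamma\ge c\Psi$, and Lemma 6 applies. ∎

### C. Explicit thresholds

Say that there are *enough trajectories* if $m\ge CN^{d-1}$, or if Assumption 3 holds and $m\ge CN^{d-q}$, where $C$ is a sufficiently large constant.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds for all large $N$, all $m\ge1$ and all $T\in[1,\infty]$.*

*(a) If $m\le cN^{d-q}$, then every design is ambiguous at level $\Delta$, even with exact data. If $m\ge CN^{d-q}$ and $\eta>0$ is small enough, then a delayed random design certifies $\Delta$ with probability at least $1-\delta^m$.*

*(b) If $L\le cN\tau\log(e+\tau/T)$, then every design is ambiguous at level $\Delta$.*

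*(c) If there are enough trajectories and $CN\tau\log(e+\tau/T)\le L<\infty$, then a random design with delay of order $L/N$ certifies $\Delta$ with probability at least $1-\delta^m$.*

*Proof.* For the positive statements, apply Theorem 1(a) with $n=\lceil C'N\rceil$ and $r=\lceil Cn^d/m\rceil$. Then $1+r/n\asymp\tau$. The conditions on $m$ and Lemma 2 give $\Psi<\infty$ in (a), and give (8) in (c).

For the negative statements, apply Theorem 1(b) with $n=\lfloor c'N\rfloor$. In (a), take $r=\lceil Cn^q\rceil$, so that $\Psi=\infty$. In (b), take $r=\lfloor cn^d/m\rfloor$ and use (11). ∎

## V. Error Analysis for Immediate Recording

**Theorem 3.** *Under Assumptions 1 and 2, consider the random design without delay. For all large $N$, all $m\ge1$ and all $T\in[1,\infty]$, each of the following holds with probability at least $1-\delta^m$.*

*(a) If there are enough trajectories and $L\ge CN\tau(1+\tau/T)^\kappa$, then the design certifies $\Delta$.*

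*(b) If $L\le cN\tau(1+\tau/T)^\kappa$, then the design is ambiguous at level $\Delta$.*

*Proof of (a).* By discarding data, assume $T\le\tau$. Choose $n$ and $r$ as for Theorem 2(c). Apply Proposition 1 with the values $S=1+r/n\asymp\tau$ and $\Psi=\Psi(n,r,\infty)\asymp N\tau$. It suffices to verify (15) for $g\in\mathcal C$ and $t_0=C_4\tau$, with $C_4$ large.

On the sector $|\arg\zeta|\le\pi/2-\psi$, define
$$\mathsf t(\zeta)=t_1+\zeta+\sqrt{1+\zeta}.$$
There, $\operatorname{Re}(\lambda_j\mathsf t(\zeta))\ge at_1+c|\zeta|^{1/2}$. For a large constant $t_1$, this dominates the polynomial factors in (5), so that $\varphi_{\mathsf t(\zeta)}y_i\in\mathbb D(\rho)$. Thus $F(\zeta)=h(\varphi_{\mathsf t(\zeta)}y_i)$ is holomorphic and bounded by $2B$ on the sector.

The functions $(g-f)\circ\gamma_i$ are holomorphic and bounded on a neighborhood of $[0,\infty)$ of fixed width. Lemma 3(iii), together with (4) applied to the last unit of the record, bounds them by $Ce^{-cL}$ on $[0,T+t_1+1]$. Hence $|F|\le Ce^{-cL}$ on $(0,T/2]$.

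The harmonic measure of this slit in the sector is
$$\frac2\pi\operatorname{Re}\arcsin\big((T/2\zeta)^\kappa\big).$$
For a small fixed $\epsilon$, it is at least $c(T/t_0)^\kappa$ on the disc $|\zeta-t_0|\le\epsilon t_0$. By the two-constants theorem, $|F|\le C\exp(-cL(T/t_0)^\kappa)$ on that disc.

For large $C_4$, one has $|\mathsf t(\zeta)-\zeta|<\epsilon t_0/2$ on the disc, and $2S<\epsilon t_0/2$. By Rouché's theorem, the image of the disc contains $\{|t-t_0|\le2S\}$. Therefore (15) holds once $L\ge Cnt_0(t_0/T)^\kappa$. ∎

Part (b) does not follow from counting dimensions, because the number of vanishing conditions needed can far exceed $n^d$. The next result shows that high-order terms can absorb the excess without becoming large. Let
$$\nu=\frac{\kappa}{1+\kappa}=\frac{\pi}{2(\pi-\psi)}.$$
Choose eigenvalues $\lambda_\pm$ with arguments $\pm\psi$, and let $u_\pm$ be the corresponding $u_j$.

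**Proposition 2.** *There is $c_2>0$ with the following property. Let $y'_1,\dots,y'_m\in\mathbb D(1/2)$ be distinct, with $\prod_i|u_\pm(y_i')|\ge e^{-m\Theta}$ for both signs, where $\Theta\ge1$. Let $\ell\ge1$ be an integer such that*
$$m\,\ell^{1-\nu}(n\Theta)^\nu\le c_2n^d.\tag{18}$$
*Then there is a function $H_0$, holomorphic on the open unit polydisc, such that $|H_0|\le1$ on $\mathbb D(1/2)$, the part of $H_0$ in $\mathcal P_n$ has norm at least $cn^{-d/2}$, and each $H_0(\varphi_ty_i')$ vanishes to order at least $\ell$ at $t=0$.*

*Proof.* Let $\mathcal H$ be the space of power series with square-summable coefficients and no constant term, and let $X=-\mathcal L$. For a vector $P=(P_1,\dots,P_m)$ of polynomials in one variable, define the bounded functional
$$J_P(h)=\sum_i(P_i(X)h)(y_i'),\qquad h\in\mathcal H.$$
The points $y_i'$ are distinct and nonzero, and the normal form vanishes only at $0$. Hermite interpolation therefore shows that $P\mapsto J_P$ is injective.

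For $z\in\mathbb C$, let $M(z)$ be the matrix, in the monomial basis, of the $m\ell$ functionals
$$h\mapsto(X^j(X-z)h)(y_i'),\qquad j<\ell,\ i\le m.$$
By the Cauchy–Binet formula,
$$Z(z):=\det M(z)M(z)^*=\sum_I|D_I(z)|^2>0,$$
where $D_I$ is the maximal minor with column set $I$. Each $D_I$ is a polynomial of degree at most $m\ell$. Hence $U=\frac12\log Z$ is subharmonic, and $U(z)\le m\ell\log^+|z|+O(1)$.

*Step 1: $U$ grows slowly along $\lambda_\pm$.* Define a Hermitian form on $\mathbb C^m$ by
$$Q_z(\beta)=\min\{\|J_P\|^2:\ \deg P_i\le\ell,\ P(z)=\beta\}.$$
The polynomials $1$ and $(s-z)s^j$, $j<\ell$, arise from the monomials in $s$ by a unitriangular change of basis. By the Schur complement formula, $Z(z)\det Q_z$ is thus independent of $z$.

Since $X(u_\pm h)=u_\pm(X+\lambda_\pm)h$,
$$J_P(u_\pm h)=J_{\tilde P}(h),\qquad \tilde P_i(s)=u_\pm(y_i')P_i(s+\lambda_\pm).$$
Multiplication by $u_\pm$ is a contraction on $\mathcal H$, so $\|J_{\tilde P}\|\le\|J_P\|$. Consequently $Q_z(\operatorname{diag}(u_\pm(y_i'))\beta)\le Q_{z+\lambda_\pm}(\beta)$. Taking determinants,
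$$U(z+\lambda_\pm)\le U(z)+m\Theta.\tag{19}$$

*Step 2: an upper bound in all directions.* Let $X_0=X|_{\mathcal P_n}$. Choose $r_1=Cn$ larger than $2\|X_0\|$ and $|\lambda_+|+|\lambda_-|$. Let $z_0$, with $|z_0|=r_1$, maximize $U$ on $|z|\le r_1$, and put
$$V(\zeta)=\frac{U(\ell\zeta/\Theta)-U(z_0)}{m\ell}.$$
Every point of $\Sigma=\{|\arg z|\le\psi\}$ is a nonnegative combination of $\lambda_+$ and $\lambda_-$. Iterating (19) therefore gives $V(\zeta)\le|\zeta|/a$ on $\Sigma$. Comparison with the Green function of $\mathbb C\setminus[0,1]$ then gives $V\le C+\log^+|\zeta|$ everywhere.

On the unit disc minus $\Sigma$, compare $V$ with the harmonic function
$$C'\operatorname{Re}\zeta+C''\operatorname{Re}(-\zeta)^\nu.$$
The second term is positive off $\Sigma$ and vanishes on its bounding rays. For large $C'$, the first term dominates $V$ on those rays and on the nearby parts of the unit circle. For large $C''$, the sum dominates $V$ on the rest of the circle. The maximum principle now gives $V(\zeta)\le C|\zeta|^\nu$ in this region, and the earlier bounds give the same estimate elsewhere. In particular,
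$$\max_{|z|=4r_1}U-U(z_0)\le Cm\,\ell^{1-\nu}(n\Theta)^\nu.\tag{20}$$

*Step 3: many minors omit a low-order monomial.* Let $I_0$ index the monomials of $\mathcal P_n$, let $k=|I_0|\asymp n^d$, and let $Z_0=\sum_{I\supset I_0}|D_I|^2$. The operator $X$ preserves weighted degree. For $I\supset I_0$, the polynomial $D_I(z)$ is therefore divisible by $\det(X_0-z)$. Hence $Z_0/|\det(X_0-z)|^2$ is subharmonic. The eigenvalues of $X_0$ have modulus at most $r_1/2$, so
$$\max_{|z|=4r_1}Z\ge(7/3)^{2k}Z_0(z_0).$$
For small $c_2$, (18) and (20) force $Z_0(z_0)\le Z(z_0)/2$. Some $\alpha\in I_0$ thus satisfies
$$\frac1{Z(z_0)}\sum_{I\not\ni\alpha}|D_I(z_0)|^2\ge\frac1{2k}.$$
By Cauchy–Binet and the matrix determinant lemma, the left side is the squared norm of the projection of $y^\alpha$ onto $\ker M(z_0)$. This identity is standard for determinantal measures [18].

The kernel therefore contains a unit vector $h$ with $|h_\alpha|\ge(2k)^{-1/2}$. The function $(X-z_0)h$ has the required zeros and is $O(r_1)$ on $\mathbb D(1/2)$. Its part in $\mathcal P_n$ has norm at least $\frac12r_1(2k)^{-1/2}$. Dividing by $Cr_1$ gives $H_0$. ∎

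*Proof of Theorem 3(b).* The points $y_i=\Phi(\xi_i)$ are almost surely distinct. A sufficiently small negative power of the modulus of a nonzero analytic function is integrable on $K$. Markov's inequality thus gives $\prod_i|u_\pm(y_i)|\ge e^{-Cm}$ for both signs, with probability at least $1-\delta^m$.

Take $n=\lfloor cN\rfloor$, with $c$ so small that the level in Lemma 6 is at least $\Delta$. Small constants $c_3$ and $c_4\le1/2$ are chosen below, in that order. If $\tau<1/c_4$, then Lemma 6 with $H=1$ and $\Gamma=0$ proves the claim. Otherwise, put
$$T'=\min(T,c_4\tau)\ge1,\qquad \ell=\lceil c_3N\tau(\tau/T')^\kappa\rceil.$$

By (5), there is $\sigma=e^{CT'}\ge4R^2$ such that $\varphi_ty_i\in\mathbb D(\sigma/2)$ for all complex $|t|\le eT'$. The dilation $Ey=(\sigma^{-\omega_j}y_j)_j$ commutes with $\varphi_t$. The points $y_i'=Ey_i$ satisfy the product condition of Proposition 2 with $\Theta=CT'$. Since $\nu=\kappa(1-\nu)$ and $\tau\ge2$,
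$$m\,\ell^{1-\nu}(n\Theta)^\nu\le Cc_3^{1-\nu}mN\tau\le Cc_3^{1-\nu}N^d.$$
Thus (18) holds for small $c_3$.

Let $H_0$ be the resulting function, and let $\mathcal M(s)=\log\max_{\mathbb D(s)}|H_0\circ E|$. Then $\mathcal M(\sigma/2)\le0$ and $\mathcal M(R)\ge-2n\log\sigma$. Since $\mathcal M$ is convex in $\log s$, its slope for $s\le R$ is at most $4n$. Therefore $H=e^{-\mathcal M(R)}H_0\circ E$ satisfies (16).

The Schwarz lemma on $|t|\le eT'$ gives
$$|H(\varphi_ty_i)|\le e^{-\ell+2n\log\sigma}\le e^{-\ell/2},\qquad 0\le t\le T'.$$
The last inequality holds for small $c_4$, because $\ell/(NT')\ge c_3c_4^{-2}$. Apply Lemma 6 with $\Gamma=\ell/2$ if $T'=T$, and with $\Gamma=\min(\ell/2,nT')$ otherwise. In both cases, $\Gamma\ge cN\tau(1+\tau/T)^\kappa$. ∎

## VI. Identification Algorithm

The analysis leads to the following procedure.

1. Release the system at $m$ random states, wait for a time of order $L/N$, and record for time $T$.
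2. Form the convex set $\mathcal C$ from (2), and select any $\hat f\in\mathcal C$.
3. Return $\hat f$ if $\sup_{g\in\mathcal C}\operatorname{dist}(\hat f,g)\le\Delta$. Otherwise, report failure.

Since $f\in\mathcal C$, a returned model always meets the prescribed bound. The test uses neither the eigenvalues nor the constants of the theorems. It succeeds whenever the design certifies $\Delta/2$. By Theorem 1, its data requirements are optimal up to constant factors in $m$, $L$ and $N$. No claim is made about the computational cost of steps 2 and 3.

A lifted linear model follows as in [4]. Under the sufficient conditions above, Lemma 5 makes $\hat f$ close to $f$ on a complex neighborhood of $0$. A quadratic Lyapunov function for $Df(0)$ then bounds $\phi_t^{\hat f}$ on a fixed complex ball for all $t\ge0$. Let $\hat A$ be the Carleman matrix of $\hat f$ of order $k$. The first $d$ entries of $e^{t\hat A}l_k(x)$ form the Maclaurin polynomial of degree $k$ of $\phi_t^{\hat f}(x)$. On the ball of half the radius, their error is at most $C2^{-k}$. An order $k=O(N)$ thus reproduces the real trajectories of (1) from that ball within $2\Delta$ for all time.

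## VII. Examples and Discussion

*The Van der Pol oscillator.* The example in [1] is $\dot x_1=x_2$, $\dot x_2=-x_1-x_2+x_1^2x_2$. Its eigenvalues are $(-1\pm i\sqrt3)/2$, so $q=2$, $\kappa=3$, and Assumption 3 holds. For fixed $T$ and $C\le m\le N$, the thresholds are
$$L\asymp\frac{N^5}{m^4}\quad\text{without delay},\qquad L\asymp\frac{N^2}{m}\log\Big(e+\frac Nm\Big)\quad\text{with delay}.$$
When few trajectories are recorded at high precision, it pays to discard the large part of the transient, even though the measurement error is absolute.

*Resonance can help.* Consider $\dot x_1=-x_1$, $\dot x_2=-2x_2+\beta x_1^2$. If $\beta=0$, then $q=1$, and order $\log(1/\Delta)$ trajectories are needed even with exact data. If $\beta\ne0$, then $q=2$, and a bounded number suffices for every $\Delta$. The Jacobian alone therefore does not determine the answer.

*Small divisors matter.* Let $f(x)=-(x_1,\lambda x_2)$, with $\lambda>0$ irrational and within $\epsilon$ of a fraction with denominator $s$. The eigenvalues of $A_n$ lie within $n\epsilon$ of $r=O(sn)$ points. Hence $\chi(n,r)\le(Cn)^r\epsilon$ and $\Psi\ge c\log(1/\epsilon)$. Theorem 1(b) applies with $n\asymp sm$. For fixed $m$ and suitable $\lambda$, the required precision exceeds any given function of $N$ along a sequence. Assumption 3 thus cannot be dropped from the explicit thresholds, whereas Theorem 1 covers this case.

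*Comparison with the estimator of [1].* That estimator uses one integral per trajectory, so its data matrix has full row rank at order $n$ only if $m\ge cn^d$. Theorem 2 shows that order $N^{d-1}$ trajectories are necessary and sufficient for a precision polynomial in $\Delta$ to be enough. This holds for every system satisfying Assumptions 1 and 2, and for every $T\ge1$.

## VIII. Conclusion and Future Work

For autonomous analytic systems with an exponentially stable equilibrium, the data needed to meet a prescribed error bound are determined, up to constant factors, by the Chebyshev numbers of the Carleman matrices. A delayed random experiment attains this limit.

Several questions remain. The constants depend on the system and are not computed, and when $q=d$ the sufficient conditions require $m$ to exceed one of them. The lower bounds use that $\overline\Omega$ is attracted to the equilibrium. If analyticity is known on a larger domain, the sufficient conditions remain valid, but their sharpness is not claimed. The threshold for immediate recording is not determined when Assumption 3 fails and $m$ is small compared with $N^{d-1}$. Time-varying systems and efficient implementation of the algorithm are also left open.
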